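# Dense Tensor Decomposition for Conjunctive Queries with Arbitrary Negated Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized method for answering conjunctive queries with safe negation, with no bound on the degrees of the negated relations. It replaces every negated relation, and also the output, by dense arrays of proportional size. The query then reduces to polylogarithmically many counting problems for a positive query. If each variable of the head and of the negated atoms has just one further occurrence, the non-counting version of that dense problem reduces back. If, in addition, the head and the negated atoms have arity at most two, this gives an equivalence.

As a consequence, a fixed query whose positive part has submodular width $w$ can be answered in time $\tilde O(N^w(M\cdot\mathrm{OUT})^{\omega/3}+\mathrm{OUT}^{(\omega+1)/3})$. Here $N$ and $\mathrm{OUT}$ are the input and output sizes, $M$ is the product of the sizes of the negated relations, and $\omega$ is a feasible matrix multiplication exponent. This is new even without negation: for acyclic queries with $\mathrm{OUT}\le N^3$, it lowers the query-independent exponent of $\mathrm{OUT}$ from $5/6$ to $\omega/3<0.791$.

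The main tool is a tensor decomposition over a finite field. For any relation of fixed arity, we sample a short sum of linear-size tables that vanishes on the relation and is nonzero with constant probability on each other tuple. Some ternary relations have no such decomposition over the Boolean semiring.

## 1 Introduction

We study queries of the form

$$Q(\mathbf X_F)\leftarrow\bigwedge_{E\in\mathcal E}R_E(\mathbf X_E)\ \wedge\bigwedge_{S\in\overline{\mathcal E}}\neg T_S(\mathbf X_S).\tag{1}$$

The first conjunction is the *body*, and it must contain every variable of $Q$. Each atom has its own relation, with at most $N$ tuples. We write $\mathrm{OUT}$ for the number of answers, or $1$ if there are none.

Abo Khamis, Ngo, Olteanu and Suciu [3] showed that negated relations of bounded degree preserve the width-based running times of the body. Their Boolean tensor decomposition tests the negated atoms on a constant number of colors instead of on the values. We ask what a negated relation costs when only its size is known.

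Three queries illustrate the question:

$$\begin{aligned}
C&\leftarrow R_1(X,Y)\wedge R_2(Y,Z)\wedge\neg T(X,Z),\\
P_r&\leftarrow R_1(Y,X_1)\wedge\dots\wedge R_r(Y,X_r)\wedge\neg T(X_1,\dots,X_r),\\
\mathit{Star}_r(X_1,\dots,X_r)&\leftarrow R_1(Y,X_1)\wedge\dots\wedge R_r(Y,X_r).
\end{aligned}$$

If $T$ has bounded degree, then $C$ and $P_r$ take near-linear time [3]. For arbitrary $T$, the general algorithms for negation [11, 16] pay at least the width of the query in which $T$ is a positive atom. For $P_r$ this width is $2-1/r$. Similarly, $\mathit{Star}_r$ takes time $N\cdot\mathrm{OUT}^{1-1/r}+\mathrm{OUT}$, which is optimal for semiring algorithms [19]. Both bounds approach the naive ones as $r$ grows.

We show that, for every fixed $r$, the query $P_r$ takes time $\tilde O(N^{1.686})$. The query $\mathit{Star}_r$ takes time $\tilde O(N\cdot\mathrm{OUT}^{0.686})$ when $\mathrm{OUT}\le N^2$. Both bounds follow from one reduction that applies to all queries of the form (1).

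### 1.1 Main Contribution

Throughout, the query is fixed and $\tilde O$ hides factors polylogarithmic in $N$. We fix a prime $p$ and a constant $\omega\in[2,3]$ such that $q\times q$ matrices over $\mathbb F_p$ can be multiplied in time $O(q^\omega)$. Numerical bounds use $\omega=2.372$ [6].

A *witness* of an answer is an extension of it that satisfies all atoms. *Counting* for a query means computing the number of witnesses of each answer. A variable is *marked* if it occurs in the head or in a negated atom. The query is *private* if every marked variable has exactly two occurrences, one of them in the body. The three queries above are private.

We describe a database for $Q$ by three kinds of bounds: $|R_E|\le N$, $|T_S|\le M_S\le N$, and $\mathrm{OUT}\le K\le N^{O(1)}$. Let $Q^+$ be $Q$ with its negation signs erased. A database for $Q^+$ is *dense*, with these bounds, if $|R_E|\le N$ and each marked variable $X_i$ takes its values in a set $[m_i]=\{1,\dots,m_i\}$, where

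$$\prod_{i\in S}m_i\le M_S\quad(S\in\overline{\mathcal E}),\qquad\prod_{i\in F}m_i\le K.$$

In a dense database, therefore, each $T_S$ and the output can be written out as a full array.

**Theorem 1.1.** *Let $Q$ be private. The following reductions succeed with high probability, take time $\tilde O(N+K)$, make $\mathrm{polylog}(N)$ calls, and change the bounds $N,M_S,K$ by at most constant factors.*

- *(a) Answering $Q$ reduces to counting modulo $p$ for $Q^+$ on dense databases.*
- *(b) Answering $Q^+$ on dense databases reduces to answering $Q$.*
- *(c) If the head and all negated atoms have arity at most two, then answering $Q$ reduces to answering $Q^+$ on dense databases.*
- *(d) If $Q$ has no negated atoms, then exact counting for $Q$ reduces to exact counting for $Q$ on dense databases.*

The complexity of a private query thus lies between those of answering and counting for one positive problem. In cases (c) and (d) we obtain equivalences. The reductions are black-box, so any faster counting algorithm for the dense problem carries over.

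Every query can be made private: give each occurrence in the head or in a negated atom a fresh variable, stored as a duplicate column of a body relation. Part (a) therefore yields algorithms for all queries. For the next bound, let $\deg(T)$ be the least $d$ such that some column of $T$ contains no value more than $d$ times.

**Theorem 1.2.** *Every query of the form (1) can be answered with high probability in time*

$$\tilde O\Big(N^{\mathsf{subw}(\mathsf{body})}\cdot\mathrm{OUT}^{\omega/3}\prod_{S\in\overline{\mathcal E}}\kappa_S+\mathrm{OUT}^{(\omega+1)/3}\Big),$$

*where $\mathsf{subw}$ is the submodular width and $\kappa_S=\min\{\deg(T_S),\,|T_S|^{1-1/|S|},\,|T_S|^{\omega/3}\}$.*

Three special cases are worth stating.

- A Boolean query with an acyclic body and one negated atom, of any fixed arity, takes time $\tilde O(N^{1+\omega/3})\le O(N^{1.791})$. This is the task of checking a full tuple-generating dependency with an acyclic body.
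- An acyclic query without negation takes time $\tilde O(N\cdot\mathrm{OUT}^{\omega/3})$ when $\mathrm{OUT}\le N^3$. The best earlier query-independent exponent known to us is $5/6$ [18]. Ours tends to $2/3$ as $\omega$ tends to $2$.
- For Boolean queries, we recover the submodular-width bound of [3] with a randomized algorithm. Each negated relation needs bounded degree in only one column.

For stars we obtain a smaller exponent and a matching hardness result.

**Theorem 1.3.** *For every fixed $r$, with high probability, $\mathit{Star}_r$ can be answered in time $\tilde O(N\cdot\mathrm{OUT}^{(\omega-1)/2}+\mathrm{OUT}^{\omega/2})$ and $P_r$ in time $\tilde O(N^{(\omega+1)/2})$.*

*Conversely, suppose that for some $0\le c<(\omega-1)/2$, every $\mathit{Star}_r$ can be answered in time $\tilde O(N\cdot\mathrm{OUT}^c+\mathrm{OUT})$. Then, for some $k$ and $\delta>0$, one can detect $k$-cliques in $n$-vertex graphs in time $O(n^{\omega k/3-\delta})$, below the Nešetřil–Poljak bound [21].*

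The proofs have three ingredients.

1. **A peeling lemma** (Section 4). We color each column of a relation separately, using a number of color combinations linear in the size of the relation. Polylogarithmically many such colorings suffice to isolate all tuples one after another.
2. **A tensor decomposition** (Section 5). Peeling gives a triangular linear system. Solving it represents a negated relation by a sum of dense tables, and solving its transpose recovers a sparse output from dense tables.
3. **An algorithm for the dense problem** (Section 6). We place each table at a balanced point of a join tree, where it can be applied by matrix multiplication.

## 2 Preliminaries

We work in the word RAM model. "With high probability" means that, with probability at least $1-1/N$, the algorithm is correct and meets its time bound. We rename the active domain to a subset of $[n]$, where $n=O(N)$ is a power of two.

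We assume that no atom repeats a variable, which a linear-time selection ensures. We also assume that no negated relation is empty, since a tuple of fresh values can be added. The columns of each negated relation are ordered so that the first one attains $\deg(T)$.

### 2.1 Colorings and tables

A *shape* is a tuple $(m_1,\dots,m_r)$ of positive integers, called its *sides*. Its *volume* is $\prod_i m_i$, and its *cells* are the elements of $\prod_i[m_i]$. A *table* assigns a value to each cell.

A *coloring* of this shape is a tuple $h$ of maps $h_i:[n]\to[m_i]$. It sends $\mathbf x$ to the cell $h(\mathbf x)=(h_1(x_1),\dots,h_r(x_r))$. In a *random coloring*, all values $h_i(v)$ are independent and uniform.

We say that $h$ *isolates* $\mathbf x$ from a set $A$ if $h(\mathbf x)\ne h(\mathbf t)$ for every $\mathbf t\in A\setminus\{\mathbf x\}$.

The columns must be colored separately because they may come from different atoms of the body. A hash of the whole tuple would be available only after joining those atoms.

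### 2.2 Width and matrix multiplication

A conjunction is *acyclic* if it has a *join tree*: a tree on its atoms in which the atoms containing any given variable are connected. We use the submodular width [20], which is at least $1$, only through the following guarantee of the PANDA algorithm.

**Theorem 2.1 ([5]).** *Let $w=\mathsf{subw}(\mathsf{body})$. In time $\tilde O(N^w)$ one can compute a constant number of acyclic conjunctions over the variables of the body, with relations of size $\tilde O(N^w)$, such that an assignment satisfies the body if and only if it satisfies at least one of them.*

A recent preprint [22] bounds the matrix multiplication exponent over $\mathbb C$ by $9/4$. The exponents over $\mathbb C$ and $\mathbb Q$ agree [10], and a rational bilinear algorithm works modulo every prime that divides none of its denominators. That result therefore allows any $\omega>9/4$, for a suitable $p$. Our proofs do not depend on it.

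## 3 Example

**Two columns.** Consider the query $C$. If every value in the first column of $T$ occurs about $d$ times, there are only about $|T|/d$ such values, and each can have its own color. Hashing the second column to $O(d)$ colors gives an array with $O(|T|)$ cells. Grouping the values by degree handles the general case.

**Proposition 3.1.** *For nonempty $A\subseteq[n]^2$, one can sample $O(\log^2N)$ colorings of volume at most $12|A|$, in time $\tilde O(n+|A|)$, such that with high probability every pair in $[n]^2$ is isolated from $A$ by one of them.*

*Proof.* For $0\le j\le\log_2|A|$, let $U_j$ consist of the values whose number of occurrences in the first column lies in $[2^j,2^{j+1})$. Let $h_1$ give each value of $U_j$ its own color. It uses one more color for the values that do not occur in the first column, and one for all remaining values. Let $h_2$ be random with $2^{j+2}$ colors.

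The volume is at most $(|A|/2^j+2)2^{j+2}\le12|A|$. A pair whose first entry does not occur is always isolated. A pair whose first entry is in $U_j$ is isolated with probability at least $1/2$. Take $O(\log N)$ independent colorings for each $j$ and apply the union bound. ∎

Applying the proposition to $T$ gives

$$\neg T(X,Z)\equiv\bigvee_h\big[h(X,Z)\notin h(T)\big].\tag{2}$$

Hence $C$ becomes a union of triangle queries, each with one relation that is an array of $O(N)$ cells.

**Three columns.** No identity like (2) holds for ternary relations. Let $T\subseteq[k]^3$ consist of the triples with exactly two equal entries, so that $|T|=3k(k-1)$.

**Proposition 3.2.** *Suppose $\neg T(\mathbf X)\equiv\bigvee_hD_h(h(\mathbf X))$ on $[k]^3$, where the $D_h$ are Boolean tables of volume at most $V$. Then there are at least $k/V^{1/3}$ terms. For $V=O(|T|)$, this is $\Omega(|T|^{1/6})$.*

*Proof.* Suppose a term accepts $(u,u,u)$ and $(v,v,v)$ with $u\ne v$. If $h_3(u)=h_3(v)$, it also accepts $(u,u,v)\in T$, which is impossible. The same holds for the other columns. A term that accepts $s$ diagonal triples therefore has volume at least $s^3$. All $k$ diagonal triples must be accepted. ∎

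**Cancellation.** Subtraction removes this obstacle. The function

$$1-[x_1=x_2]-[x_1=x_3]-[x_2=x_3]$$

equals $0$ on $T$, equals $1$ on triples with distinct entries, and equals $-2$ on the diagonal. It is a sum of four tables of different shapes, each of volume at most $k^2$. The next two sections build such a sum for every relation.

## 4 Peeling arbitrary relations

Fix an arity $r\ge1$ and let $c_r=2^{r(r+2)}$.

**Definition 4.1.** A set $A\subseteq[n]^r$ is an *$(M,d)$-set* if $|A|\le M$ and no value occurs more than $d$ times in its first column. A shape is *$(M,d)$-admissible* if its sides are powers of two and

$$\prod_{i=1}^rm_i\le c_rM,\qquad\prod_{i=2}^rm_i\le c_rd.$$

There are $O(\log^r(2M))$ admissible shapes. Some tuples, such as the diagonal triples of Section 3, are unlikely to be isolated by a random coloring of any of these shapes. The next lemma shows that every set contains a tuple that is likely to be isolated.

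**Lemma 4.2.** *For every nonempty $(M,d)$-set $A$, there are a tuple $\mathbf x\in A$ and an $(M,d)$-admissible shape such that a random coloring of that shape isolates $\mathbf x$ from $A$ with probability at least $1/2$.*

*Proof.* For $\mathbf x\in A$ and $W\subseteq[r]$, let $a_W(\mathbf x)$ be the number of tuples of $A$ that agree with $\mathbf x$ on $W$. Put

$$q_i(\mathbf x)=\frac{a_{[i-1]}(\mathbf x)}{a_{[i]}(\mathbf x)}\ge1.$$

These ratios telescope:

$$\prod_{i=1}^rq_i(\mathbf x)=|A|\le M,\qquad\prod_{i=2}^rq_i(\mathbf x)=a_{\{1\}}(\mathbf x)\le d.\tag{3}$$

We claim that for every $W\subseteq[r]$,

$$\sum_{\mathbf x\in A}\frac{a_W(\mathbf x)}{\prod_{i\notin W}q_i(\mathbf x)}\le|A|.\tag{4}$$

Fix $\mathbf w$ in the projection of $A$ onto $W$, and generate a tuple from left to right. At a position $i\in W$, write $w_i$. At a position $i\notin W$, copy the $i$th entry of a uniformly random tuple of $A$ that extends the current prefix. Abort if the prefix has no extension in $A$.

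Each $\mathbf x\in A$ with $\mathbf x_W=\mathbf w$ is generated with probability $\prod_{i\notin W}1/q_i(\mathbf x)$. These probabilities sum to at most $1$. Multiplying by the number of tuples with projection $\mathbf w$, and summing over $\mathbf w$, proves (4).

Now sum (4) over all proper subsets $W$ and average over $A$. Some $\mathbf x\in A$ satisfies

$$\sum_{W\subsetneq[r]}\frac{a_W(\mathbf x)}{\prod_{i\notin W}q_i(\mathbf x)}\le2^r.\tag{5}$$

Let $m_i$ be the least power of two that is at least $2^{r+1}q_i(\mathbf x)$. Then $m_i<2^{r+2}q_i(\mathbf x)$, so the shape is admissible by (3).

A tuple that agrees with $\mathbf x$ exactly on $W$ lands in the cell of $\mathbf x$ with probability $\prod_{i\notin W}1/m_i$. Every proper subset $W$ misses at least one position. By (5), the expected number of other tuples of $A$ in that cell is at most $2^r/2^{r+1}=1/2$. ∎

**Definition 4.3.** A family $\mathcal H$ of colorings *peels* $A$ if $A$ has an ordering $\mathbf x^1,\dots,\mathbf x^k$ in which each $\mathbf x^j$ is isolated from $\{\mathbf x^j,\dots,\mathbf x^k\}$ by some $h^j\in\mathcal H$.

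**Lemma 4.4.** *Given $M$ and $d$, one can sample a family $\mathcal H$ of $O(\log^{r+1}(2M))$ colorings with $(M,d)$-admissible shapes that peels any fixed $(M,d)$-set $A$ with probability at least $1/2$. Given $A$ and $\mathcal H$, one can find a peeling order, or report that none exists, in time $O(M|\mathcal H|)$.*

*Proof.* Take $\lceil\log_2(2M)\rceil$ independent random colorings of each admissible shape.

Every subset of $A$ is an $(M,d)$-set. We may therefore order $A$ by repeatedly removing a tuple supplied by Lemma 4.2. This order does not depend on $\mathcal H$. Each tuple fails to be isolated from its successors with probability at most $1/(2M)$, and the union bound gives the first claim.

To find an order, keep for each cell of each coloring a list of the remaining tuples in it. Repeatedly remove a tuple that is alone in some list. If a peeling order exists, this process cannot get stuck, because the earliest remaining tuple in that order is alone in a list. There are $O(M|\mathcal H|)$ cells, and each removal updates $|\mathcal H|$ lists. ∎

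## 5 Dense tensor decomposition

A peeling order makes the incidence matrix between tuples and their isolating cells triangular, with ones on the diagonal. We use this matrix and its transpose.

**Lemma 5.1.** *Let $\mathbb K$ be $\mathbb F_p$ or $\mathbb Z$, and suppose that a family $\mathcal H$ from Lemma 4.4 peels an $(M,d)$-set $A$. Each of the following takes $O(M|\mathcal H|)$ operations.*

- *(a) Interpolation. Given $g:A\to\mathbb K$, compute tables $D_h$ such that $\sum_{h\in\mathcal H}D_h(h(\mathbf x))=g(\mathbf x)$ for all $\mathbf x\in A$.*
- *(b) Recovery. Compute an unknown $g:A\to\mathbb K$ from its cell sums $\sum_{\mathbf x\in A:\,h(\mathbf x)=\mathbf c}g(\mathbf x)$, given for every $h\in\mathcal H$ and every cell $\mathbf c$.*

*Proof.* (a) Start with zero tables. For $j=k,\dots,1$, change the entry $D_{h^j}(h^j(\mathbf x^j))$ so that the equation for $\mathbf x^j$ holds. This cell contains none of $\mathbf x^{j+1},\dots,\mathbf x^k$, so their equations remain true.

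(b) For $j=1,\dots,k$, read $g(\mathbf x^j)$ from the cell $h^j(\mathbf x^j)$ of $h^j$, and subtract it from all cells containing $\mathbf x^j$. The value read is correct, because earlier tuples have been subtracted and later tuples avoid that cell. ∎

**Theorem 5.2.** *Let $T\subseteq[n]^r$. In time $\tilde O(n+|T|)$ one can sample a function*

$$\varphi(\mathbf x)=\sum_{h\in\mathcal H}D_h\big(h_1(x_1),\dots,h_r(x_r)\big)\tag{6}$$

*with values in $\mathbb F_p$ such that:*

- *(a) there are $O(\log^{r+1}(|T|+2))$ terms, each of $(|T|+1,\deg(T)+1)$-admissible shape;*
- *(b) $\varphi$ always vanishes on $T$;*
- *(c) for each $\mathbf x\notin T$, we have $\varphi(\mathbf x)\ne0$ with probability at least $1/4$.*

*Proof.* Sample $\mathcal H$ by Lemma 4.4 with $M=|T|+1$ and $d=\deg(T)+1$. If $\mathcal H$ does not peel $T$, return zero tables.

Otherwise, fill the tables with independent uniform elements of $\mathbb F_p$, and call the resulting sum $\varphi_0$. Apply Lemma 5.1(a) to the restriction of $\varphi_0$ to $T$. This gives a sum $\varphi_1$, over the same colorings, that agrees with $\varphi_0$ on $T$. Return $\varphi=\varphi_0-\varphi_1$. Properties (a) and (b) hold by construction.

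Fix $\mathbf x\notin T$. With probability at least $1/2$, the family peels the $(M,d)$-set $T\cup\{\mathbf x\}$, and hence also $T$. Condition on such a family.

By Lemma 5.1(a), the linear map from tables to values on $T\cup\{\mathbf x\}$ is surjective. Thus $\varphi_0(\mathbf x)$ is uniform and independent of the restriction of $\varphi_0$ to $T$. That restriction determines $\varphi_1$. So $\varphi(\mathbf x)$ is uniform, and it is nonzero with probability at least $1/2$. ∎

With $O(\log N)$ independent samples $\varphi_j$, the identity $\neg T(\mathbf X)\equiv\bigvee_j[\varphi_j(\mathbf X)\ne0]$ holds on all of $[n]^r$ with high probability. In tensor language, each term of (6) is a Tucker tensor with a core of size $O(|T|)$, whose factor matrices have a single $1$ in each row.

## 6 How to use the decomposition

### From queries to colored sums

A *colored sum* for $Q$ is specified by the following data:

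- a weight function $\psi_E$ for each body atom, equal to zero outside $R_E$;
- a coloring $h_S$ and a table $D_S$ for each negated atom;
- a coloring $h_F$ for the head.

Its value is the table

$$Z(\mathbf c)=\sum_{\mathbf x:\ h_F(\mathbf x_F)=\mathbf c}\ \prod_{E\in\mathcal E}\psi_E(\mathbf x_E)\prod_{S\in\overline{\mathcal E}}D_S(h_S(\mathbf x_S)).\tag{7}$$

For a Boolean query, $Z$ has one cell.

**Proposition 6.1.** *Every query of the form (1) can be answered with high probability using $\mathrm{polylog}(N)$ colored sums over $\mathbb F_p$ and $\tilde O(N+\mathrm{OUT})$ additional time. In these sums, $h_F$ has volume $O(\mathrm{OUT})$, and each $h_S$ has a $(|T_S|+1,\deg(T_S)+1)$-admissible shape.*

*Proof.* View values as bit strings of length $b=\log_2n$. Let $\mathrm{pre}_\ell$ truncate every entry of a tuple to its first $\ell$ bits, and let $O_\ell$ be the set of truncated answers. We compute $O_0,\dots,O_b$ in turn. The last of these sets is the output.

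At level $\ell$ we know a candidate set $A_\ell\supseteq O_\ell$. The set $A_0$ contains only the tuple of empty strings. For $\ell>0$, the set $A_\ell$ contains all tuples obtained by extending each entry of a tuple in $O_{\ell-1}$ by one bit. Thus $|A_\ell|\le2^{|F|}\mathrm{OUT}$. If $A_\ell$ is empty, we stop.

In one *trial*, we sample a function $\varphi_S$ for each $T_S$ by Theorem 5.2. We also give each tuple of each $R_E$ a uniform weight $\psi_E$ in $\mathbb F_p$. All choices are independent. Define

$$g(\mathbf u)=\sum_{\mathbf x:\ \mathrm{pre}_\ell(\mathbf x_F)=\mathbf u}\ \prod_E\psi_E(\mathbf x_E)\prod_S\varphi_S(\mathbf x_S).$$

Only witnesses contribute to this sum, so $g$ vanishes outside $O_\ell$.

Fix $\mathbf u\in O_\ell$ and a witness $\mathbf x$ with $\mathrm{pre}_\ell(\mathbf x_F)=\mathbf u$. With probability at least $4^{-|\overline{\mathcal E}|}$, every $\varphi_S(\mathbf x_S)$ is nonzero. Condition on such functions $\varphi_S$.

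Then $g(\mathbf u)$ is a multilinear form in the weights, with one block of indeterminates per body atom. Distinct assignments give distinct monomials, since the body contains every variable. The form is therefore nonzero. Substituting random values for one block leaves a nonzero form with probability at least $1-1/p\ge1/2$, because some coefficient is a nonzero linear function of that block. Hence $g(\mathbf u)\ne0$ with conditional probability at least $2^{-|\mathcal E|}$.

To compute $g$, sample a family $\mathcal H$ by Lemma 4.4 with $M=d=|A_\ell|$. (For a Boolean query, use the coloring with one cell.) Abandon the trial if $\mathcal H$ does not peel $A_\ell$, which has probability at most $1/2$.

For each $h\in\mathcal H$, expand $\prod_S\varphi_S$ using (6). This expresses the cell sums of $g$ under $h$ as a sum of polylogarithmically many colored sums with head coloring $h\circ\mathrm{pre}_\ell$. Lemma 5.1(b) then recovers $g$.

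Each trial finds any given element of $O_\ell$ with constant probability. With high probability, at every level, the union of the supports of $g$ over $O(\log N)$ trials is $O_\ell$. ∎

### Proof of Theorem 1.1

(a) Consider a colored sum for a private query. In each body relation, replace the value of every marked variable by its color, and add the weights of tuples that become equal. This does not increase the size of the relation.

A marked variable occurs in just one body atom, and elsewhere only its color is used. The replacement therefore preserves (7). The result is a weighted counting problem for $Q^+$ on a dense database.

To remove the weights, write them and the table entries in binary. Each factor becomes a linear combination of a constant number of ordinary relations, and we expand the product. Proposition 6.1 completes the reduction.

(b) Replace each $T_S$ by its complement in $\prod_{i\in S}[m_i]$, which has at most $M_S$ tuples. The answers of $Q$ on the new database are the answers of $Q^+$ on the old one, and there are at most $K$ of them.

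(c) Proceed level by level as in Proposition 6.1, but take the colorings for $T_S$ and $A_\ell$ from Proposition 3.1. For a unary set, give each member its own color and use one more color for all other values.

Fix a coloring $h$ for $A_\ell$, and color the head by $h\circ\mathrm{pre}_\ell$. For each choice of colorings $h_S$, recolor the body, replace $T_S$ by the set of cells outside $h_S(T_S)$, and answer $Q^+$. By (2) and privateness, the union of these answer sets is $h(O_\ell)$.

Every candidate $\mathbf u$ is isolated from $A_\ell$ by some $h$. Since $O_\ell\subseteq A_\ell$, for that $h$ we have $\mathbf u\in O_\ell$ if and only if $h(\mathbf u)\in h(O_\ell)$.

(d) Run the procedure of Proposition 6.1 over $\mathbb Z$ with all weights equal to $1$, resampling $\mathcal H$ until it peels $A_\ell$. Now $g(\mathbf u)$ counts witnesses, so its support is exactly $O_\ell$, and the last level gives the required counts. Recoloring as in (a) produces weights of at most $N$. These expand into $O(\log N)$ ordinary relations per atom. ∎

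### Colored sums over an acyclic body

Let $\mathcal S$ consist of the negated atoms, together with the head if $F\ne\emptyset$. For $S\in\mathcal S$, let $V_S$ be the volume of $h_S$ and $\mu_S$ its largest side, and put

$$\lambda_S=\min\{V_S/\mu_S,\ V_S^{\omega/3}\}.$$

For a Boolean query, let $V_F=1$.

**Lemma 6.2.** *Suppose the body is acyclic, its relations have at most $L$ tuples, and $V_S=O(L)$ for each negated atom. Then (7) can be computed in time*

$$\tilde O\Big(L\prod_{S\in\mathcal S}\lambda_S+V_F^{(\omega+1)/3}\Big).$$

*Proof.* We add the colors to a join tree and eliminate variables along it.

*The tree.* Start with a join tree whose nodes carry the factors $\psi_E$. A *copy* of a node has the same variables and carries the indicator function of its relation. Copies do not change (7). By adding copies, make the maximum degree at most three, and give each pair $(S,i)$ with $S\in\mathcal S$ and $i\in S$ its own leaf containing $X_i$. At that leaf, introduce a color variable $C_{S,i}$ and the factor $[C_{S,i}=h_{S,i}(X_i)]$.

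Next choose a *home* node and a number $\beta_S\le\lambda_S$ for each $S\in\mathcal S$.

- If $V_S/\mu_S\le V_S^{\omega/3}$, the home is the leaf of a largest side, and $\beta_S=V_S/\mu_S$.
- Otherwise $\lambda_S=V_S^{\omega/3}$ and $\mu_S<V_S^{1-\omega/3}\le V_S^{1/3}$. Choose an edge that splits the leaves of $S$ into two groups, each with product of sides in $[V_S^{1/3},V_S^{2/3}]$. Subdivide this edge with a copy of an endpoint. The new node is the home, and we call it an *inner home*. Set $\beta_S=V_S^{2/3}$.

To see that such an edge exists, give each leaf of $S$ the logarithm of its side, to base $V_S$, as its weight. The weights sum to $1$, and each is below $1/3$. If no edge works, direct every edge toward its part of weight above $2/3$. The tree then has a sink. A leaf cannot be a sink. An internal sink has weight zero and at most three branches, each of weight below $1/3$, which is also impossible.

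Place each table $D_S$ at its home. Root the tree at the home of the head, or at any leaf if the query is Boolean. Call $C_{S,i}$ *live* on the edges of the path from its leaf to the home of $S$.

Consider any node that is not an inner home of $S$. The colors of $S$ that are live on its incident edges have at most $\beta_S$ joint values. In the first case, this holds because the color of the chosen largest side is live nowhere. In the second case, it holds because only one of the two groups reaches the node.

*The messages.* Each node sends its parent a function of their shared body variables and of the colors live on the edge between them. This message is the product of all factors in the node's subtree, summed over the remaining variables. The occurrences of every variable are connected, so the messages can be computed from the leaves upward. Head colors are never summed out, and the root produces $Z$.

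At a node that is not an inner home, loop over its at most $L$ tuples and over the joint values of the colors live on its edges. At a leaf, the tuple determines the leaf's own color. Multiply the local factors and the incoming messages, and add the product to the outgoing message or to $Z$. This takes time $\tilde O(L\prod_S\beta_S)$. Initializing $Z$ takes time $O(V_F)$.

Now consider an inner home of $S$. It has two edges. The colors of $S$ on these edges have $a$ and $b$ joint values, where $ab=V_S$ and $a,b\ge V_S^{1/3}$. Any other color that is live on one edge is live on both. Index rows by a tuple of the node together with the values of these other colors. There are at most

$$\rho=L\prod_{S'\ne S}\beta_{S'}$$

rows.

If $S$ is a negated atom, the incoming message gives a $\rho\times a$ matrix. Multiply it by $D_S$, viewed as an $a\times b$ matrix, and add the resulting rows into the outgoing message. If $S$ is the head, the two incoming messages give an $a\times\rho$ matrix and a $\rho\times b$ matrix, whose product is $Z$.

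In both cases, cut the matrices into square blocks of side $q=\lceil V_S^{1/3}\rceil$. Since $a,b\ge q$, the number of block products is at most

$$(\rho/q+1)\cdot4V_S/q^2\le4(\rho+q).$$

The time is therefore $O((\rho+q)V_S^{\omega/3})$. The term $\rho V_S^{\omega/3}$ is at most $L\prod_{S'}\lambda_{S'}$. For a negated atom, $q=O(L)=O(\rho)$. For the head, the term involving $q$ is $O(V_F^{(\omega+1)/3})$. ∎

### Proof of Theorem 1.2

By Theorem 2.1, $Q$ is a union of a constant number of queries with acyclic bodies and with the same head and negated atoms. Their relations have size at most $L=\tilde O(N^{\mathsf{subw}(\mathsf{body})})$, where we may take $L\ge N$. Each of these queries has at most $\mathrm{OUT}$ answers.

Apply Proposition 6.1 to each of them, and compute the colored sums by Lemma 6.2. For a negated atom, admissibility gives $V_S=O(|T_S|)$ and $V_S/\mu_S=O(\deg(T_S))$. Also $\mu_S\ge V_S^{1/|S|}$. Hence $\lambda_S=O(\kappa_S)$. For the head, $V_F=O(\mathrm{OUT})$, so $\lambda_F=O(\mathrm{OUT}^{\omega/3})$. ∎

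The proof of Theorem 1.3 is in Appendix A.

## 7 Related Work

**Color coding and bounded degree.** Color coding [8] was applied to acyclic queries with disequalities by Papadimitriou and Yannakakis [23]. Our starting point is its interpretation as a tensor decomposition in [3]. Adding color variables to a tree decomposition, as in Lemma 6.2, also comes from that paper, and the elimination procedure is the standard one for sum-product queries [4]. Random covers of the complement of a bounded-degree graph go back to Alon [7].

**Queries with arbitrary negation.** Signed-acyclic queries can be evaluated in linear time [9, 27]. Capelli and Irwin [11] give direct access, and Frisk and Koutris [16] give constant-delay enumeration, after preprocessing governed by a signed width. These tasks are more demanding than deciding a Boolean query. Frisk and Koutris also obtain $O(N^{3/2})$ preprocessing for cycles with a negated edge, which for long cycles is below the submodular-width bound of the positive cycle. Abo Khamis, Hu and Suciu [2] treat the positive version of $P_r$ with matrix multiplication. Their exponent tends to $2$ as $r$ grows.

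**Output-sensitive evaluation.** The closest result is the output densification of Abboud, Bringmann, Fischer and Künnemann [1] for sparse matrix multiplication. It covers Theorem 1.1(d) for $\mathit{Star}_2$, and does so deterministically. From their work we take the idea of recovering the output on a small known superset, obtained from a coarser instance. Proposition 3.1 is in the same spirit. Proposition 3.2 shows why direct isolation stops working beyond two columns.

Matrix multiplication was used for star queries in [13] and for general acyclic queries by Hu [18]. Combinatorial algorithms appear in [14, 19, 26]. They reach time $\tilde O(N\cdot\mathrm{OUT}^{1-1/\ell}+\mathrm{OUT})$, where $\ell$ is the free-connex fractional hypertree width [19]. For $\mathrm{OUT}\le N^3$, Theorem 1.2 has a smaller exponent of $\mathrm{OUT}$ for every acyclic query with $\ell\ge5$.

**Sparse recovery and interpolation.** Lemma 4.2 is a one-shot form of Slepian–Wolf random binning [25], with rates given by the chain rule. Interpolation and recovery by peeling are familiar from Bloomier filters [12] and invertible Bloom lookup tables [17], which hash whole keys. Measurements that act separately on each tensor mode are studied in Kronecker compressive sensing [15]. The closest algebraic analogue is Sauer's universal interpolation by monomials in a hyperbolic cross [24]. Colorings have the advantage that they do not enlarge the body relations.

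## 8 Concluding remarks

For private queries, Theorem 1.1 determines the cost of arbitrary negated relations and of a sparse output, up to the gap between answering and counting for one dense positive query. We have not closed this gap for arity three and above. Proposition 3.2 rules out closing it by a Boolean decomposition of the same form. For queries that are not private, we prove upper bounds only.

The decomposition preserves the existence of witnesses but not their number, because the nonzero values of $\varphi$ are uncontrolled. It therefore gives no exact counting algorithm for queries with negation.

Two further questions remain open. Can the exponent $\omega/3$ be lowered to $(\omega-1)/2$ for all acyclic queries? Can Theorem 1.2 be derandomized?

## A Missing Proofs

### A.1 Theorem 1.3

*Upper bounds.* By Proposition 6.1 and the recoloring in the proof of Theorem 1.1(a), answering $\mathit{Star}_r$ reduces to computing tables

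$$Z(c_1,\dots,c_r)=\sum_y\prod_{i=1}^r\psi_i(y,c_i).$$

Here each $\psi_i$ has at most $N$ nonzero entries, and the volume is $V=O(\mathrm{OUT})$.

Reorder the sides so that $m_1\ge\dots\ge m_r$. Put $a=m_2m_4\cdots$ and $b=m_3m_5\cdots$, where an empty product is $1$. Then $b\le a\le m_1b$ and $m_1ab=V$, so $b\le a\le\sqrt V$.

For each value $y$, let $u_y\in\mathbb F_p^a$ be the tensor product of the vectors $\psi_i(y,\cdot)$ for even $i$. Let $v_y\in\mathbb F_p^b$ be the corresponding product for odd $i\ge3$. Computing all these vectors takes time $\tilde O(Na)$. The slice of $Z$ with $c_1=c$ is

$$\sum_y\psi_1(y,c)\,u_yv_y^{\top}.$$

Let $n_c$ be the number of values $y$ with $\psi_1(y,c)\ne0$. The slice is the product of an $a\times n_c$ matrix and an $n_c\times b$ matrix. With blocks of side $b$, it takes time $O((n_c+b)ab^{\omega-2})$. Since $\sum_cn_c\le N$, all slices together take time

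$$O(Nab^{\omega-2}+Vb^{\omega-2})=O(NV^{(\omega-1)/2}+V^{\omega/2}).$$

This proves the bound for $\mathit{Star}_r$.

A colored sum for $P_r$ is the inner product of such a table $Z$, of volume $V=O(N)$, with the table of the negated atom. It therefore takes time $\tilde O(N^{(\omega+1)/2})$.

*Hardness.* Let $G$ be a simple graph on $n$ vertices. For an integer $s\ge2$, put $r=2s-3$ and $k=s+r=3(s-1)$. Let $Y$ range over the $s$-cliques of $G$. Let each $R_i$ contain $(y,x)$ whenever the vertex $x$ is adjacent to all vertices of $y$.

These relations have at most $n^{s+1}$ tuples and can be built in time $O(n^{s+1})$. The query $\mathit{Star}_r$ has at most $n^r$ answers. The graph has a $k$-clique if and only if some answer consists of pairwise adjacent vertices.

The assumed algorithm thus detects a $k$-clique in time

$$\tilde O\big(n^{s+1+c(2s-3)}+n^{2s-3}\big).$$

The second exponent is less than $2(s-1)\le\omega k/3$. Since $1+2c<\omega$, the first exponent is less than $\omega(s-1)=\omega k/3$ for all sufficiently large $s$. ∎
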